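# An Elementary Proof of Priebe's Consistency Theorem for Adaptive Mixtures

Claude

*Autonomous unpublished manuscript*

Priebe (1994) derived the almost sure $L_1$ consistency of adaptive mixtures from that of near-maximizers of the likelihood over a sieve of normal mixtures. In this article a short proof is given, using one exchange of mixture terms and one integration by parts. If the constants defining the sieve obey mild growth conditions and the number of terms increases at an explicit slow rate, then the sieve is consistent for every univariate density. The extra condition on the constants can be dropped for bounded densities with finite variance, but not in general. As in the original theorem, the recursive estimator is assumed to stay close to a near-maximizer of the likelihood.

KEY WORDS: Finite mixture models; Heavy tails; Maximum likelihood; Method of sieves; Strong consistency.

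## 1. INTRODUCTION AND SUMMARY

This article concerns density estimation by normal mixtures whose number of terms grows with the sample. Let $A'$ be the class of bounded continuous densities on the line that vanish at infinity and have finite entropy, and let $A''$ consist of its members with compact support. Theorem 1 of Priebe (1994) asserts that approximate maximum likelihood over a sieve of such mixtures is strongly consistent in $L_1$ on $A'$ for some rate of growth, and that the rate can be specified on $A''$. His Theorem 2 carries this over to the recursive adaptive mixtures estimator, provided that terms are created slowly and that the recursion finds good maxima.

The argument outlined there follows Wald (1949) and Geman and Hwang (1982). One approximates the true density in Kullback–Leibler divergence, covers the poor members of the sieve by small sets, and bounds a large-deviation probability for each set. The first step is unavailable on part of $A'$. A density with infinite variance, such as the Cauchy, has infinite divergence from every finite normal mixture (Nguyen 2026, thm. 3.4).

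The proof given here omits all three steps. Some terms of a fitted mixture always account for very little of the sample, and they can be exchanged for the terms of any fixed mixture $g$. Because the exchange cannot raise a nearly maximal likelihood by much, one obtains an inequality for the sample mean of a *bounded* function. Integration by parts turns this into a bound on the $L_1$ distance to $g$. The only probabilistic input is the rate of convergence of the empirical distribution function.

Priebe leaves the constants of the sieve unspecified. Under conditions (S1) and (S2) on these constants, stated in Section 2, the proof covers every density, with a rate of growth that does not depend on the density.

Section 2 fixes notation and reviews related work. Section 3 contains the whole proof of the two theorems. Section 4, which is not needed for that proof, shows that (S2) can be omitted for bounded densities with finite variance, and that the assertion for $A'$ is false without some such condition. Section 5 gives the consequence for classification, and Section 6 concludes.

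## 2. THE ESTIMATION PROCEDURE

### 2.1 The Sieve of Normal Mixtures

Let $\zeta_1,\zeta_2,\ldots$ be independent observations with density $\alpha_0$ on the line. Write $P\psi=\int\psi\alpha_0$ and $P_n\psi=n^{-1}\sum_{i=1}^n\psi(\zeta_i)$, and let $\|\cdot\|$ be the $L_1$ norm. The normal density with mean $\mu$ and standard deviation $\sigma$ is $\phi_{\mu,\sigma}$. Given positive constants $\varepsilon_m$, $\tau_m$, and $\delta_m<\gamma_m$, Priebe's sieve is, for $m\ge2$,

$$
S_m=\Big\{\sum_{i=1}^m\pi_i\phi_{\mu_i,\sigma_i}:\ \sum_{i=1}^m\pi_i=1,\ \ \varepsilon_m\le\pi_i\le1-\varepsilon_m,\ \ \delta_m\le\sigma_i\le\gamma_m,\ \ |\mu_i|\le\tau_m\Big\}.
$$

A term is *admissible* for $S_m$ if its mean and standard deviation obey these bounds. Fix $0<q\le1$, and let $qM_m^n$ be the set of $\alpha\in S_m$ whose likelihood, based on $n$ observations, is at least $q$ times the maximum over $S_m$. Thus

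$$
P_n\log(\beta/\alpha)\le n^{-1}\log(1/q)\qquad(\alpha\in qM_m^n,\ \beta\in S_m). \tag{1}
$$

Two conditions on the constants are used:

**(S1)** $\delta_m\to0$, $\ \tau_m\to\infty$, $\ \gamma_*=\inf_m\gamma_m>0$, and $\limsup m\varepsilon_m<1$.

**(S2)** $m\varepsilon_m\to0$ and $\log(\gamma_m/\delta_m)+\tau_m^2/\gamma_m^2=o(m)$.

Both hold, for instance, when $\varepsilon_m=m^{-2}$, $\delta_m=1/m$, and $\gamma_m=\tau_m=m$.

Condition (S1) follows from the usual requirements that the sets $S_m$ be nonempty and increasing, with dense union. Finite normal mixtures are identifiable (Teicher 1963), so a mixture of $m$ distinct, equally weighted terms lies in $S_{m+1}$ only if its terms remain admissible and one of them is split in two. Hence the parameter ranges increase and $\varepsilon_{m+1}\le1/(2m)$. Denseness then forces $\delta_m\to0$ and $\tau_m\to\infty$, since otherwise all members of the sieve would share an upper bound or decrease on a common half-line.

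### 2.2 Adaptive Mixtures

On receiving an observation, the adaptive mixtures estimator $\hat\alpha_n$ consults a decision rule $\mathcal P$. It then either adjusts its present terms by an update rule $\mathcal U$ or adds a term by a create rule $\mathcal C$. Let $N_m$ be the time at which the $m$th term is added, and call the times $N_m\le n<N_{m+1}$ *stage* $m$.

Priebe assumes that $\mathcal P$ waits sufficiently long between creations. He also assumes that $\mathcal C$ places the estimate near a good maximum of the likelihood, with update steps small enough to keep it there. These verbal assumptions are made precise as follows, each holding almost surely:

**(R1)** Every $N_m$ is finite, and $N_m\delta_m^2/\log N_m\to\infty$.

**(R2)** There are numbers $r_m\to0$ such that, for all large $m$, each estimate in stage $m$ is within $L_1$ distance $r_m$ of a member of $qM_m^s$ for some $s\ge N_m$.

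In particular, (R2) holds under Priebe's stated requirement that $\hat\alpha_n$ eventually belong to $qM_m^n$. It also holds if stage $m$ stays in a shrinking neighborhood of a near-maximizer for the sample available at the end of the stage.

### 2.3 Relationship to Other Work

Later treatments of sieves replace the covering argument by bracketing entropy (Wong and Shen 1995). For normal mixtures, Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001) obtained rates of convergence in this way when the true density is itself a normal mixture. Bariletto and Walker (2026) proved a Bayesian consistency theorem from a lower bound on the scale, assuming Kullback–Leibler support.

Several ingredients of the present proof are borrowed. Comparing a maximizer $\alpha$ with a midpoint $(\alpha+g)/2$, so as to obtain a bounded ratio, is the method of Pfanzagl (1988), van de Geer (1993), and Patilea (2001) for convex models. Bounding sampling error by integration by parts is Koksma's inequality, used for kernel estimators by Nadaraya (1965).

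The set $S_m$ is not convex, and Lemma 1 supplies the substitute. Its closest precedent is the theorem of Li and Barron (2000) that $m$ terms come within order $1/m$ of the best log-likelihood in the convex hull. Their constant involves a bound on the log-ratios of the component densities, which normal densities on the whole line do not have. Lemma 1 instead protects the tails with two wide terms, much as Genovese and Wasserman did with one long-tailed term. Moving poorly used terms is also a familiar computational device (Ueda, Nakano, Ghahramani, and Hinton 2000).

## 3. CONVERGENCE PROPERTIES

### 3.1 An Exchange of Terms

Put $t_m=m\varepsilon_m+2/m$ and $R_m=(\gamma_m/\delta_m)\exp\{\tau_m^2/(2\gamma_m^2)\}$. Condition (S2) says that $t_m\to0$ and $\log R_m=o(m)$. The following inequality holds for every sample.

**Lemma 1.** *Suppose that $t_m<1$, and let $g$ be a mixture of $k\le m-2$ terms admissible for $S_m$. Then every $\alpha\in qM_m^n$ satisfies*

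$$
P_n\,\frac{g-\alpha}{g+\alpha}\ \le\ \frac{\log(1/q)}{n}-\log(1-t_m)+\frac{k+2}{m}\{1+\log(mR_m)\}. \tag{2}
$$

*Proof.* Let $w=\phi_{-\tau_m,\gamma_m}+\phi_{\tau_m,\gamma_m}$. For $|\mu|\le\tau_m$ we have $(x-\mu)^2\ge(|x|-\tau_m)^2-\tau_m^2$. Every admissible term is therefore at most $R_mw$, and so $\alpha\le R_mw$.

Write $\alpha=\sum_{i=1}^m\pi_i\phi_i$. The $m$ shares $P_n(\pi_i\phi_i/\alpha)$ sum to 1. Define the function $u$ by letting $u\alpha$ be the sum of the $k+2$ terms with the smallest shares. Then $0\le u\le1$ and $P_nu\le(k+2)/m$. The function

$$
(1-t_m)\,\frac{(1-u)\alpha+g}{2}+\frac wm
$$

consists of $m$ admissible terms with total weight at most $1-m\varepsilon_m$. Raising all $m$ weights equally until they sum to 1 gives a density $\beta\in S_m$, and

$$
\frac\beta\alpha\ \ge\ (1-u)\,(1-t_m)\frac{\alpha+g}{2\alpha}+u\,\frac1{mR_m}.
$$

Let $h=(g-\alpha)/(g+\alpha)$. Then $h\le1$, and $\log\{(\alpha+g)/(2\alpha)\}\ge h$ because $\log y\ge1-1/y$. By concavity of the logarithm,

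$$
\log(\beta/\alpha)\ \ge\ (1-u)\{\log(1-t_m)+h\}-u\log(mR_m)\ \ge\ h+\log(1-t_m)-u\{1+\log(mR_m)\}.
$$

Apply $P_n$ and use (1). ∎

### 3.2 Consistency of the Sieve

Let $F$ and $F_n$ be the true and empirical distribution functions, and put $\Delta_n=\sup_x|F_n(x)-F(x)|$. The inequality of Dvoretzky, Kiefer, and Wolfowitz (1956), with the constant of Massart (1990), states that $\Pr(\Delta_n>y)\le2e^{-2ny^2}$. By the Borel–Cantelli lemma, almost surely

$$
\Delta_n\le(n^{-1}\log n)^{1/2}\quad\text{for all large }n. \tag{3}
$$

If $\psi$ is smooth and $\psi'$ is integrable, then integration by parts gives

$$
|P_n\psi-P\psi|=\Big|\int(F_n-F)\psi'\Big|\le\Delta_n\|\psi'\|. \tag{4}
$$

Also, $\|\phi_{\mu,\sigma}'\|=2\phi_{\mu,\sigma}(\mu)\le1/\sigma$. Hence any mixture $\alpha$ of admissible terms has $\|\alpha'\|\le1/\delta_m$.

**Theorem 1.** *Assume (S1) and (S2), and let $\alpha_0$ be any density. With probability 1, $\sup\{\|\alpha-\alpha_0\|:\alpha\in qM_m^n\}\to0$ whenever*

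$$
m\to\infty,\qquad n\to\infty,\qquad n\delta_m^2/\log n\to\infty. \tag{5}
$$

One null set serves for all sequences satisfying (5), so $m$ may depend on the data. An explicit choice of $m_n$ is the largest $m\le n$ with $\delta_m\ge n^{-1/3}$.

*Proof.* Fix a sample sequence satisfying (3), and let $\eta>0$. Choose a finite normal mixture $g$ with $\|g-\alpha_0\|\le\eta$ and standard deviations at most $\gamma_*$. (Convolve $\alpha_0$ with a narrow normal density and discretize the mixing distribution.) By (S1), its terms are admissible for all large $m$. By dominated convergence, choose $c>0$ with $\int2cg/(g+c)\le\eta$.

For $\alpha\in qM_m^n$ put

$$
h=\frac{g-\alpha}{g+\alpha}=\frac{2g}{g+\alpha}-1,\qquad \psi=\frac{2g}{g+\alpha+c}-1.
$$

Then

$$
|\psi|\le1,\qquad 0\le h-\psi\le\frac{2c}{g+c},\qquad |\psi'|\le\frac{2(|g'|+|\alpha'|)}{c}. \tag{6}
$$

Since $\int(g+\alpha)h=0$ and $\int(g+\alpha)=2$, the Cauchy–Schwarz inequality gives

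$$
\int gh=\frac12\int\frac{(g-\alpha)^2}{g+\alpha}\ \ge\ \frac14\|g-\alpha\|^2.
$$

Now use in turn the choice of $c$, the choice of $g$, and (4), each together with (6):

$$
\frac14\|g-\alpha\|^2\ \le\ \int g\psi+\eta\ \le\ P\psi+2\eta\ \le\ P_nh+\frac{4\Delta_n}{c\,\delta_m}+2\eta .
$$

Under (5), $\Delta_n/\delta_m\to0$ by (3). By Lemma 1 and (S2), $P_nh\le o(1)$ uniformly in $\alpha$. The upper limit of the supremum in the theorem is thus at most $\eta+(8\eta)^{1/2}$, and $\eta$ is arbitrary. ∎

### 3.3 Consistency of Adaptive Mixtures

**Theorem 2.** *Assume (S1), (S2), (R1), and (R2), and let $\alpha_0$ be any density. Then $\hat\alpha_n\to\alpha_0$ in $L_1$ almost surely.*

*Proof.* Let $m$ be the stage containing $n$, and take $s\ge N_m$ from (R2). The function $s/\log s$ increases for $s\ge3$, so by (R1) the pairs $(m,s)$ satisfy (5) as $n\to\infty$. By Theorem 1,

$$
\|\hat\alpha_n-\alpha_0\|\le r_m+\sup\{\|\alpha-\alpha_0\|:\alpha\in qM_m^s\}\to0. \qquad ∎
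$$

Priebe's working condition (15) refers only to the last estimate of each stage. If that condition is assumed in place of (R2), the same proof gives convergence along $n=N_{m+1}-1$. A condition on those estimates alone does not control the estimate just after a creation.

## 4. THE SIEVE CONSTANTS

### 4.1 Densities With Finite Variance

Where Kullback–Leibler approximation is possible, the exchange is unnecessary and (S1) suffices. In particular, the assertions for $A''$ hold for every increasing dense sieve of the form $S_m$.

**Proposition 1.** *If $\alpha_0$ is bounded and has finite variance, then Theorems 1 and 2 hold without (S2).*

*Proof.* Write $K(g)=P\log(\alpha_0/g)$, and let $0<\eta\le1/2$. Take mixtures $g_j$, as in the proof of Theorem 1, that converge to $\alpha_0$ almost everywhere. Put $g=(1-\eta)g_j+\eta\phi_{0,\gamma_*}$. Uniformly in $j$, $\log(\alpha_0/g)$ is bounded above by a quadratic, so Fatou's lemma gives $\limsup_jK(g)\le-\log(1-\eta)<2\eta$. Fix $j$ with $K(g)\le2\eta$.

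A term of weight $p$ can be split into as many as $\lfloor p/\varepsilon_m\rfloor$ copies of weight at least $\varepsilon_m$. Because $\limsup m\varepsilon_m<1$, it follows that $g\in S_m$ for all large $m$. For $\alpha\in qM_m^n$, concavity and (1) then give

$$
P_n\log\frac{\alpha+g}{2g}\ \ge\ \frac12P_n\log\frac\alpha g\ \ge\ \frac{\log q}{2n}.
$$

Since $\log g$ is $P$-integrable, there is a $c>0$ with $P\log(1+c/g)\le\eta$. Apply (4) to $\log(\alpha+g+c)$, whose derivative has norm at most $2/(c\delta_m)$, and apply the strong law to $\log g$. Almost surely, under (5) and uniformly in $\alpha$,

$$
K(g)-K\Big(\frac{\alpha+g}2\Big)\ \ge\ P\log\frac{\alpha+g+c}{2g}-\eta\ \ge\ P_n\log\frac{\alpha+g}{2g}-\eta-o(1)\ \ge\ -\eta-o(1).
$$

Pinsker's inequality $\|f-\alpha_0\|^2\le2K(f)$, applied to $f=g$ and $f=(\alpha+g)/2$, yields $\|\alpha-\alpha_0\|\le7\eta^{1/2}+o(1)$. Let $\eta\to0$ along a sequence. The proof of Theorem 2 is unchanged. ∎

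### 4.2 Example

On all of $A'$, the constants cannot be left arbitrary. Take

$$
\varepsilon_m=\frac1{2m},\quad \gamma_m=1,\quad \tau_m=16^{m+1},\quad \delta_m=\exp(-1000^m),\quad \alpha_0(x)=\sum_{j\ge1}2^{-j}T(x-4^j),
$$

where $T$ is the symmetric triangular density on $[0,1]$. Then $\alpha_0\in A'$. The sets $S_m$ are compact, and splitting terms shows that they increase and have dense union.

**Proposition 2.** *In this example, almost surely, there is no sequence $m_n$ for which maximizers of the likelihood over $S_{m_n}$ converge to $\alpha_0$ in $L_1$.*

*Proof.* No compact set $S_m$ contains $\alpha_0$, so convergence requires $m_n\to\infty$. Let $m$ and $n$ be large, so that $\zeta_1\le\tau_m$ and $\Delta_n\le n^{-1/3}$. We use repeatedly that $\phi_{\mu,\sigma}(x)$ increases in $\sigma$ for $\sigma\le|x-\mu|$.

Call a term *ordinary* if $|\mu|\le m$ and $\sigma\ge m^{-2}$. Suppose that a maximizer $\alpha$ has two ordinary terms. On $x\ge0$, each is at most $m^2e^{m^2/2}\phi_{m,1}$. Keeping their weights, we may therefore replace them by $\phi_{m,1}$ and any admissible term $\varphi$, at a cost in log-likelihood of at most $m^2$ per observation. Each of the following cases contradicts maximality.

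(a) Let $n\ge100^m$. One of the $m+1$ disjoint intervals $(4^j/2,\,2\cdot4^j)$, $m\le j\le2m$, contains no mean of $\alpha$. Then $\alpha\le\exp(-16^j/8)$ on $[4^j,4^j+1]$, which holds a fraction at least $2^{-j}-2\Delta_n\ge2^{-j-1}$ of the sample. With $\varphi=\phi_{4^j,1}$, the new density is at least $1/(10m)$ there. The gain is at least $n8^j/32>nm^2$.

(b) Let $n<100^m$, and let $\alpha(\zeta)\le\delta_m^{-1/2}$ at some observation $\zeta\le\tau_m$. With $\varphi=\phi_{\zeta,\delta_m}$, the gain at $\zeta$ is at least $1000^m/2-\log(6m)>nm^2$.

(c) Otherwise, replace the two terms by $\phi_{\tau_m,1}$ and $\phi_{\zeta_1,\delta_m}$ instead. Beyond $\tau_m$ the density does not decrease, because there $\phi_{\tau_m,1}$ exceeds $2m$ times any ordinary term. At every other observation, the removed terms supplied a fraction at most $m^2\delta_m^{1/2}$ of $\alpha$. At $\zeta_1$, the new spike adds at least $\alpha(\zeta_1)/(2m)$. The likelihood is multiplied by at least $(1-m^2\delta_m^{1/2})^n\{1+1/(2m)\}>1$.

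Thus a maximizer has at most one ordinary term. The sum of its other terms tends to 0 uniformly on $[0,20]$ outside the $m^{-3/2}$-neighborhoods of the means, and these have total length at most $2m^{-1/2}$. Convergence to $\alpha_0$ would therefore make $\alpha_0$ an almost-everywhere limit of unimodal functions on $[0,20]$. This is impossible, since $\alpha_0$ is positive on $(4,5)$ and $(16,17)$ and vanishes between them. ∎

## 5. APPLICATION TO DISCRIMINANT ANALYSIS

Consider two classes with known prior probabilities $p_1,p_2$ and densities $\alpha_1,\alpha_2$. Assign a point to the class for which $p_i\hat\alpha_i$ is larger, where $\hat\alpha_i$ is the adaptive mixtures estimate for class $i$.

**Theorem 3.** *If the hypotheses of Theorem 2 or of Proposition 1 hold for each class, then the conditional probability of misclassification converges almost surely to the Bayes error as both sample sizes increase.*

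*Proof.* Wherever the rule differs from the Bayes rule, $|p_1\alpha_1-p_2\alpha_2|\le\sum_ip_i|\hat\alpha_i-\alpha_i|$. The excess error is thus at most $\sum_ip_i\|\hat\alpha_i-\alpha_i\|$ (cf. Devroye and Györfi 1985, chap. 10), which tends to 0. ∎

## 6. CONCLUSIONS

Under (S1), (S2), and the rate (5), consistency of the normal mixture sieve follows from two elementary estimates, and no assumption on the true density is needed. Condition (R2) remains a hypothesis about the optimizer, as its counterpart is in Priebe's theorem. No claim is made that it holds for the implementation with a fixed Mahalanobis threshold and step size $1/n$.
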